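# Limits of Token-Level KL Regularization for Language Model Planning: A Sharp Threshold in the Tabular Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient (PG) for language models is often run with a per-token KL penalty. In a graph model of planning, Wang et al. (2025) showed that the stationary points of this method satisfy an implicit equation. We determine for which KL coefficients $\lambda$ that equation always identifies one policy, and we study the cost of solving it. We assume tabular logits, a 0–1 outcome reward, and rollouts that run until they reach the target or fail. The graph may have cycles.

The answer is governed by a constant $\lambda^\star\approx0.316$, defined by a differential equation. If $\lambda\ge\lambda^\star$, every instance has exactly one stationary policy with finite logits. For fixed rational $\lambda>\lambda^\star$, it can be computed to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

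For every $\lambda<\lambda^\star$, some instances have exponentially many stationary policies. On another instance the stationary policy is unique, yet PG with exact expected gradients fails to converge from almost every initialization. For fixed rational $\lambda<\lambda^\star$, finding a stationary policy to a small constant accuracy is PPAD-complete, even when the base model is a uniform random walk.

## 1 Introduction

Many planning tasks ask for a sequence of legal moves that ends in a given state. Wang et al. (2024) model such tasks as path finding in a directed graph, and Wang et al. (2025) use this model to compare reinforcement learning methods. They show that unregularized PG loses output diversity, and they analyze a KL penalty as the remedy.

Their Theorem 4.4 describes the stationary points of the regularized method. Each move receives its base probability multiplied by $\exp(p/\lambda)$, up to normalization, where $p$ is the probability that the move belongs to a valid path. This description is circular, because $p$ is computed under the trained policy itself. On an acyclic graph, backward induction removes the circularity. However, planning domains with reversible moves, such as Blocksworld, have cycles. We ask how far the theorem can be strengthened on general graphs. Does its equation have one solution? Can a solution be computed? Must PG approach one?

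We first study strong regularization (**Section 3**). The equation is a fixed-point problem for the Boltzmann softmax operator, which is nonexpansive in the maximum norm on all instances only when $\lambda\ge1$. We show that an outcome reward gives much more. After a change of coordinates, the operator remains nonexpansive down to $\lambda^\star\approx0.316$. This gives uniqueness for $\lambda\ge\lambda^\star$ and a polynomial-time algorithm for fixed rational $\lambda>\lambda^\star$. Neither result needs discounting or a bound on path length.

We then show that this constant cannot be lowered (**Section 4**). For any $\lambda<\lambda^\star$, acyclic subgraphs can approximate every smooth function with values in a small interval. Joining such subgraphs in cycles produces multiple stationary points, non-convergent training, and PPAD-hardness.

In summary, the main contribution is an exact worst-case threshold for token-level KL regularization in tabular planning. The closest earlier result is an example of Asadi and Littman (2017), in which the Boltzmann operator of a discounted decision process has two fixed points. Appendix A discusses further related work and the origins of our techniques.

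## 2 Preliminaries

### 2.1 Path Planning Instances

Under Assumption 3.1 of Wang et al. (2025), the logits are an arbitrary function of the target and the current node. Different targets then share no parameters, so we fix one target $\top$.

An *instance* consists of a set $V$ of $n$ nodes, two terminals $\top$ and $\bot$, and a base model $b$. Each row $(b_{jk})_k$, for $j\in V$, is a probability distribution on $V\cup\{\top,\bot\}$. Its support is the set of *successors* of $j$. The terminal $\bot$ represents failure, such as a dead end or a premature end-of-sequence token.

**Assumption 2.1.** Every node can reach a terminal. A rollout starts at a uniformly random node of $V$ and ends at the first terminal, with no length cap. Its reward is $R=1$ at $\top$ and $R=0$ at $\bot$. A policy is $q_j=\operatorname{softmax}(f_j)$, with one finite logit $f_{jk}$ for each successor $k$ of $j$.

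This assumption holds throughout. It covers base models that propose only legal moves or the end-of-sequence token. It also covers illegal moves if the first one ends the rollout.

We write $v^q_j$ for the success probability of $q$ from $j$, with $v^q_\top=1$ and $v^q_\bot=0$. We write $d_j>0$ for the expected number of visits to $j$. Unmarked norms are maximum norms and their induced operator norms.

### 2.2 Policy Gradient with KL Regularization

For $\lambda>0$ and a rollout $(u_m)$, the loss is
$$
\ell=-\sum_m\log q_{u_mu_{m+1}}\left(R-\lambda\left\{\log\frac{q_{u_mu_{m+1}}}{b_{u_mu_{m+1}}}\right\}\right),
$$
where the term in braces is detached. This is the loss used in the proof of Theorem 4.4 of Wang et al. (2025). By the Markov property,
$$
-\mathbb E\frac{\partial\ell}{\partial f_{jk}}=d_jq_{jk}\Big(c_{jk}-\sum_{k'}q_{jk'}c_{jk'}\Big),
\qquad c_{jk}=v^q_k-\lambda\log\frac{q_{jk}}{b_{jk}}. \tag{1}
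$$

A policy is *stationary* if (1) vanishes for all $j,k$. Wang et al. call this a stable point. They also admit limits with infinite logits, which include all deterministic policies that terminate. We exclude these limits.

Put $\beta=1/\lambda$. For a vector $x$ indexed by nodes and terminals, define
$$
q[x]_{jk}=\frac{b_{jk}e^{x_k}}{\sum_{k'}b_{jk'}e^{x_{k'}}},
\qquad T_j(x)=\sum_kq[x]_{jk}\,x_k .
$$
By (1), stationarity means $q=q[\beta v^q]$, which is the equation of Wang et al. We call $q$ *$\varepsilon$-stationary* if $\|q_j-q[\beta v^q]_j\|_1\le\varepsilon$ for every $j$.

Fix $x_\top=\beta$ and $x_\bot=0$, so that $T$ maps $[0,\beta]^V$ to itself. The linear equations $x_j=\sum_kq_{jk}x_k$ have the unique solution $\beta v^q$. Hence $q\mapsto\beta v^q$ is a bijection from stationary policies to fixed points of $T$. At least one exists by Brouwer's theorem. We call $x_j$ the *value* of $j$.

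## 3 Guarantees under Strong Regularization

### 3.1 Discussions on Existing Findings

The Boltzmann operator $T$ is known to expand distances in some cases (Asadi and Littman, 2017). The reason is visible in its derivative:
$$
\frac{\partial T_j}{\partial x_k}=q[x]_{jk}\big(1+x_k-T_j(x)\big). \tag{2}
$$
These numbers sum to one over all successors. For $\lambda\ge1$ they are nonnegative, so $T$ is nonexpansive. For any $\lambda<1$, one of them can be negative: improving a poor successor attracts enough probability to lower the value of $j$. The absolute row sum then exceeds one.

With an outcome reward, however, every value is an average of the next values. This restricts how often such amplification can occur along a path.

### 3.2 Characterization of the Threshold

Let $\varphi(y)=ye^{1-y}$. Let $\kappa(d)=1-1/d$ for $d\ge1$, and $\kappa(d)=0$ for $d\le1$. Define $w=\varphi$ on $[0,1]$, and continue it by
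$$
-w'(x)=\max_{0\le y\le1}\ \kappa(x-y)\big(\varphi(y)+w(x)\big),\qquad x\ge1. \tag{3}
$$
Let $\beta^\star$ be the unique positive zero of $w$, and set $\lambda^\star=1/\beta^\star$.

Appendix B.1 shows that this is well defined and that $0.27<\lambda^\star<0.38$. Numerical integration gives $\lambda^\star\approx0.316$. The proofs, which are all in the appendix, use only the definition.

**Theorem 3.1 (Uniqueness).** If $\lambda\ge\lambda^\star$, every instance has exactly one stationary policy.

The proof measures a change $dx$ in a value by $|dx|/w(x)$. In this metric, the derivative of $T$ is dominated by the transition matrix of an absorbing Markov chain. Absorption can take exponentially long, so an efficient algorithm needs a further argument.

**Theorem 3.2 (Efficient computation).** Fix a rational $\lambda>\lambda^\star$. Given an instance with rational probabilities and $\varepsilon>0$, one can compute an $\varepsilon$-stationary policy whose entries are within $\varepsilon$ of the stationary policy. The time is polynomial in the input size and $\log(1/\varepsilon)$.

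**Takeaway 1: For $\lambda\ge\lambda^\star$, the base model determines the stationary policy on every graph.**

## 4 Limitations under Weak Regularization

### 4.1 Functions Computed by Subgraphs

A *gadget* is a finite acyclic graph with base probabilities and a designated output node. Each node has two successors, chosen among other nodes, the terminals, and $r$ *ports*. Assign values $u\in[0,\beta]^r$ to the ports and solve $x=T(x)$ backward. The output value $G(u)\in[0,\beta]$ is an analytic function of $u$. We identify a gadget with this function.

**Theorem 4.1 (Universality).** For every $\lambda<\lambda^\star$ there is $\rho\in(0,1/2]$ with the following property. Every $C^1$ function $[0,\beta]^r\to[1-\rho,1+\rho]$ is a $C^1$ limit of gadgets with rational base probabilities.

The main step is a gadget with slope below $-1$ at a fixed point. It is obtained by discretizing (3), which is why the two thresholds agree.

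### 4.2 Consequences for Policy Gradient

**Theorem 4.2 (Many stationary points).** For every $\lambda<\lambda^\star$ there are arbitrarily large instances with at least $2^{\Omega(n)}$ stationary policies. Thus uniqueness holds for all instances if and only if $\lambda\ge\lambda^\star$.

Below the threshold, training can fail even when the stationary policy is unique.

**Theorem 4.3 (Non-convergence).** For every $\lambda<\lambda^\star$ there is an instance with exactly one stationary policy and the following property. From Lebesgue-almost every initialization of the flow $\dot f=-\mathbb E\nabla\ell$, the logits stay bounded and the success probability of some source does not converge.

The same holds for descent with exact expected gradients, from almost every initialization in a given bounded set, at each sufficiently small constant step size.

In particular, the flow fails to converge almost surely if the base logits are perturbed by arbitrarily small Gaussian noise.

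**Takeaway 2: Below $\lambda^\star$, accuracy can oscillate forever without sampling noise or function approximation.**

The last theorem applies to every algorithm.

**Theorem 4.4 (Hardness).** For every rational $\lambda<\lambda^\star$ there is a constant $\varepsilon>0$ such that finding an $\varepsilon$-stationary policy is PPAD-complete. This holds even when the base model is the uniform random walk on a directed graph whose out-degrees are bounded in terms of $\lambda$.

For comparison, consider the sequence-level objective: expected reward minus $\lambda$ times the KL divergence between path distributions. For every $\lambda$, its maximizer is $q_{jk}=b_{jk}Z_k/Z_j$, where $Z_j=1+(e^\beta-1)v^b_j$ (Todorov, 2006). Computing it takes one linear solve.

**Takeaway 3: Below $\lambda^\star$, charging the KL penalty token by token turns a linear problem into a PPAD-complete one.**

## 5 Conclusion

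In the tabular model, the stationary-point equation of Wang et al. (2025) identifies one policy on every instance exactly when $\lambda\ge\lambda^\star$. The same constant separates polynomial time from PPAD-completeness. The coefficient $10^{-4}$, which performs best in one of their experiments, is far below it.

Our examples are worst-case constructions. They use cycles and a policy that depends only on the target and current node, and we do not claim that they occur in Blocksworld. We leave open whether PG itself always converges when $\lambda\ge\lambda^\star$, and the complexity at $\lambda=\lambda^\star$.

## Appendix A. More Related Works

**Token-level regularization.** Tang and Munos (2025) point out that token-level KL losses give only part of the gradient of the sequence-level divergence. Zhang and Ba (2026) recommend the token-level form for reasoning tasks on empirical grounds. For the related per-state entropy bonus, Neu et al. (2017) argue that training may fail to converge. Other biased updates are also known not to be gradients (Nota and Thomas, 2020), and arXiv:2612.50673 finds a limit cycle for an update on rollouts that share a prefix.

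**Boltzmann fixed points.** Asadi and Littman (2017) exhibit two fixed points in a discounted process at one temperature. Lu et al. (2026) study a self-consistent softmax Bellman equation and give a condition that identifies its solution. Our results give a necessary and sufficient condition for outcome-reward planning, with a matching computational transition.

**Techniques.** Changing coordinates to control a recursion is the potential method of correlation decay (Li et al., 2013). The coincidence of uniqueness and computational thresholds follows the pattern of Weitz (2006) and Sly (2010). The function $w$ plays the role of a special function in Burkholder's (1984) method for martingale inequalities. Obtaining powers from finite differences of an activation is standard (Leshno et al., 1993), as is building an oscillator from an odd ring of inverters (Elowitz and Leibler, 2000).

## Appendix B. Appendix for Strong Regularization

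### B.1 The Weight Function

The right side of (3) is locally Lipschitz in $(x,w)$ and 1-Lipschitz in $w$. It vanishes at $x=1$, as does $\varphi'$. Thus $w$ is defined on $[0,\infty)$ and has a locally Lipschitz derivative.

If $x>1$ and $w(x)\ge0$, a small positive $y$ in (3) gives $w'(x)<0$. At such points we also have
$$
\kappa(x-1)(1+w(x))\le-w'(x)\le\kappa(x)(1+w(x)).
$$
Let $s_0\in(2.67,2.68)$ solve $s-1-\log s=\log2$. Integrating these inequalities shows that $w$ has a first positive zero $\beta^\star\in[s_0,s_0+1]$. Since $w'<0$ at every positive zero, $w<0$ on $(\beta^\star,\infty)$.

On $[0,\beta^\star]$ we have
$$
0\le w\le\varphi\le1. \tag{4}
$$
Indeed, for $x\ge1$ the choice $y=0$ gives $w'\le-\kappa(x)w$, whereas $\varphi'=-\kappa(x)\varphi$.

**Lemma B.1.** For $x\in(0,\beta^\star)$, let $L_x(y)=w(x)+(y-x)(w(x)+w'(x))$. Then
$$
|1+y-x|\,w(y)\le L_x(y)\qquad\text{for all }y\in[0,\beta^\star],
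$$
and $L_x(y)>0$ for $y\in(0,\beta^\star]$.

*Proof.* We first show that $e^sw'(s)$ is nonincreasing on $[0,\beta^\star]$. On $[0,1]$ it equals $e(1-s)$. For $s\in[1,\beta^\star)$, take a maximizer $y$ in (3) and put $\kappa_0=\kappa(s-y)$. Since $\kappa$ is nondecreasing, for small $h\ge0$,
$$
-e^{s+h}w'(s+h)\ge\kappa_0e^{s+h}\big(\varphi(y)+w(s+h)\big),
$$
with equality at $h=0$. The derivative of the right side at $h=0$ is $\kappa_0(1-\kappa_0)e^s(\varphi(y)+w(s))\ge0$. So the continuous function $-e^sw'(s)$ has nonnegative lower right derivative everywhere, which proves the claim.

Now put $z=y-x$, so that $L_x(y)=(1+z)w(x)+zw'(x)$. There are three cases.

*Case $x\le1$.* Here $L_x(y)=ye^{1-x}$ and $1+z\ge0$. By (4),
$$
(1+z)w(y)\le(1+z)e^{-z}\,ye^{1-x}\le L_x(y).
$$

*Case $x>1$ and $z<-1$.* The inequality is equivalent to $\kappa(x-y)(w(y)+w(x))\le-w'(x)$. For $y\le1$ this follows from (3). For $y>1$ the left side is at most its value at $y=1$.

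*Case $x>1$ and $z\ge-1$.* Integrating the monotonicity claim gives $w(y)-w(x)\le w'(x)(1-e^{-z})$, for either sign of $z$. Therefore
$$
L_x(y)-(1+z)w(y)\ge-w'(x)\big(1-(1+z)e^{-z}\big)\ge0,
$$
and the last inequality is strict when $z>0$.

For every $x$ we have obtained $L_x(0)\ge0$ and $L_x(\beta^\star)>0$. Since $L_x$ is affine, it is positive on $(0,\beta^\star]$. ∎

### B.2 Proof of Theorem 3.1

Let $\beta\le\beta^\star$, and let $x,x'$ be fixed points of $T$. Let $U$ be the set of nodes that can reach both terminals. Both vectors are scaled success probabilities. Hence they lie in $(0,\beta)$ on $U$, and outside $U$ they agree and equal $0$ or $\beta$.

Put $\Phi(y)=\int_1^yds/w(s)$. Set $\Delta_j=|\Phi(x_j)-\Phi(x'_j)|$ on $U$ and $\Delta_j=0$ elsewhere. Join $x$ to $x'$ by the path $x(s)$, $0\le s\le1$, that is constant outside $U$ and affine in the coordinates $\Phi(x_j)$ on $U$. Then $|\dot x_k(s)|=w(x_k(s))\Delta_k$.

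For $j\in U$, the number $T_j=T_j(x(s))$ lies in $(0,\beta)$. By (2) and Lemma B.1,
$$
\Big|\frac d{ds}\Phi(T_j)\Big|\le\sum_ka_{jk}(s)\Delta_k,
\qquad a_{jk}(s)=q[x(s)]_{jk}\frac{L_{T_j}(x_k(s))}{w(T_j)}.
$$
The weights $a_{jk}(s)$ sum to one, because $L_{T_j}$ is affine and $T_j$ is the mean of the successor values. They are positive for every successor $k$ that is $\top$ or can reach $\top$, because then $x_k(s)>0$.

Integrating over $s$ bounds $\Delta_j$ by an average of the $\Delta_k$. If $\max_j\Delta_j>0$, the maximum therefore propagates along a path from a maximizing node to $\top$. This contradicts $\Delta_\top=0$. ∎

### B.3 Proof of Theorem 3.2

We follow the solution by Newton's method as the inverse coefficient increases from $0$ to $\beta$. Constants may depend on $\beta<\beta^\star$, but not on the instance.

**Smoothness.** Let $h(x)$ be the restriction of $v^{q[x]}$ to $V$. We use the forest formula for hitting probabilities (see Pitman and Tang, 2018): if every node independently chooses a successor according to $q$, conditioned on creating no cycle, then $v^q_j$ is the probability that the choices lead from $j$ to $\top$.

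For $q=q[x]$, this conditional law is an exponential family in $x$. Its sufficient statistic is the vector of in-degrees, which has $\ell_1$ norm $n$. The first and second derivatives of $h_j$ are a covariance and a third joint central moment, each involving one indicator. Hence, for every real $x$,
$$
|Dh_j[\xi]|\le n\|\xi\|,\qquad |D^2h_j[\xi,\xi']|\le n^2\|\xi\|\|\xi'\|. \tag{5}
$$

For $v\in\mathbb R^V$, extended by $v_\top=1$ and $v_\bot=0$, put $F(v,\tau)=v-h(\tau v)$. For each $\tau\in[0,\beta]$ it has a unique zero $v(\tau)$. This follows from Theorem 3.1 for $\tau>0$, and $v(0)=v^b$.

**Conditioning.** We claim that
$$
\|D_vF(v(\tau),\tau)^{-1}\|\le K,\qquad K=O(n). \tag{6}
$$
Write $x=\tau v(\tau)$, $q=q[x]$ and $z_{jk}=x_k-x_j$, so that $\sum_kq_{jk}z_{jk}=0$. Define the $V\times V$ matrices $Q=(q_{jk})$, $Z=(q_{jk}z_{jk})$ and $J=Q+Z$. Differentiating the linear equations for $h$ gives $D_vF=(I-Q)^{-1}(I-J)$. Once $I-J$ is shown to be invertible, the inverse of $D_vF$ is $I+(I-J)^{-1}Z$.

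Put $\delta=(\beta^\star-\beta)/2$ and $y_k=x_k+\delta\in[\delta,\beta^\star-\delta]$. Define
$$
a_{jk}=q_{jk}\frac{L_{y_j}(y_k)}{w(y_j)}=q_{jk}(1+\sigma_jz_{jk}),
\qquad\sigma_j=1+\frac{w'(y_j)}{w(y_j)}.
$$
By compactness and Lemma B.1, there are constants $c,C>0$ such that
$$
w(y_j)\ge c,\qquad|\sigma_j|\le C,\qquad L_{y_j}(y)/w(y_j)\ge c\quad\text{for }y\in[\delta,\beta^\star].
$$
Thus $a$ is an absorbing Markov chain with the same support as $b$. Let $A$ be its restriction to $V$. Lemma B.1 gives $|J_{jk}|\le w(y_j)A_{jk}/w(y_k)$, so $|J^i|\le A^i/c$ entrywise. In particular, $I-J$ is invertible. To prove (6), it suffices to show
$$
\Big\|\sum_{i\ge0}A^ie\Big\|=O(n),\qquad e_j=\sum_kq_{jk}|z_{jk}|. \tag{7}
$$

We use two potentials. Let $s_j=\sum_kq_{jk}z_{jk}^2$, so that $\sum_ka_{jk}z_{jk}=\sigma_js_j$. The first potential is $\psi_k=\sum_{r\in V}|y_k-y_r|$. The term $r=j$ contributes $|z_{jk}|$ to $\psi_k-\psi_j$. Bounding every other term by a supporting line gives
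$$
\sum_ka_{jk}(\psi_k-\psi_j)\ge ce_j-nCs_j.
$$

The second potential is $1/m_k$, where $m_k=\beta^\star-y_k\ge\delta$. Since $m_k=m_j-z_{jk}$,
$$
(1+\sigma_jz_{jk})\Big(\frac1{m_k}-\frac1{m_j}\Big)
=\frac{z_{jk}}{m_j^2}+\frac{(1+\sigma_jm_j)z_{jk}^2}{m_j^2m_k}.
$$
Here $1+\sigma_jm_j=L_{y_j}(\beta^\star)/w(y_j)\ge c$. Averaging with weights $q_{jk}$ gives
$$
\sum_ka_{jk}\Big(\frac1{m_k}-\frac1{m_j}\Big)\ge\frac{c\,s_j}{(\beta^\star)^3}.
$$

Consequently, $\Psi_k=\psi_k+nC(\beta^\star)^3/(c\,m_k)$ has drift at least $ce_j$ at $j$ under $a$. Also $0\le\Psi_k\le O(n)$. Summing the drift until absorption proves (7), and hence (6).

**The algorithm.** By (5), (6), uniqueness and the implicit function theorem, $\|v'(\tau)\|\le Kn$. By (5), $D_vF$ is $\Lambda$-Lipschitz in $v$, with $\Lambda=\beta^2n^2$. Put $r_0=1/(4K\Lambda)$. If $\|u-v(\tau)\|\le r_0$, the inverse Jacobian at $u$ has norm at most $2K$. A Newton step from $u$ then has error at most
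$$
K\Lambda\|u-v(\tau)\|^2\le\tfrac14\|u-v(\tau)\|.
$$

Start from $v^b$. Increase $\tau$ in steps of size $r_0/(2Kn)$, stopping at $\beta$, and take one Newton step after each increase. The error stays at most $r_0/2$, even with a rounding error of $r_0/4$ per step. We reach $\tau=\beta$ in $O(n^5)$ steps. Another $O(\log(n/\varepsilon))$ steps, with finer rounding, reduce the error to a small multiple of $\varepsilon/n$. By (5), the resulting policy has both required properties.

For the bit complexity, round the iterates and the numbers $e^{\tau u_k}$ to $O(\log(n/\varepsilon))$ bits. Then $h$ and $Dh$ are obtained by solving rational linear systems exactly. The bounds (5) and (6) show that rounding errors are amplified by at most a polynomial factor in each step. ∎

## Appendix C. Appendix for Weak Regularization

Throughout this appendix $\beta>\beta^\star$, so $w(\beta)<0$.

### C.1 An Amplifying Inverter

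**Lemma C.1.** There is a one-port gadget $g$ with $g(1)=1$ and $g'(1)<-1$.

*Proof.* A node can be given any value strictly between the values of its two successors. Choose probabilities $q_k$ with the required mean, and set $b_k\propto q_ke^{-x_k}$. It is therefore enough to specify the graph and the values at port value $u=1$. Fix a large integer $N$.

*Side chains.* For $y\in(0,1)$, take a chain with equally spaced values $y=p_0<\dots<p_N=1$, whose last element is the port. Each node has $\bot$ and the next element as successors. By (2), the derivative of the first value with respect to $u$ is
$$
\varphi_N(y)=\prod_{i<N}\frac{p_i}{p_{i+1}}\Big(1+\frac{1-y}N\Big)
=y\Big(1+\frac{1-y}N\Big)^N=\varphi(y)+O(1/N),
$$
uniformly in $y$. For $y=0$ use $\bot$ itself, and for $y=1$ use the port. The closed formula for $\varphi_N$ remains valid.

*Main chain.* Let $h=(\beta-1)/N$. Take a chain with values $s_i=1+ih$, whose first element is the output and whose last element is $\top$.

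For $i<N$, choose a maximizer $y_i$ in (3) at $x=s_i$ such that $D_i=s_i-y_i\ge1$. This is possible because every $y>s_i-1$ gives the same value, zero, as $y=s_i-1$. The successors of node $i$ are node $i+1$ and a side chain with initial value $y_i$.

Their probabilities are $D_i/(D_i+h)$ and $h/(D_i+h)$. By (2), the two partial derivatives are $1+h\kappa_i$ and $-h\kappa_i$, where
$$
\kappa_i=\frac{D_i-1}{D_i+h}=\kappa(D_i)+O(h)\in[0,1].
$$
Let $-\gamma_i$ be the derivative of the value of node $i$ with respect to $u$. Then $\gamma_N=0$ and
$$
\gamma_i=(1+h\kappa_i)\gamma_{i+1}+h\kappa_i\varphi_N(y_i).
$$
Since $w'$ is Lipschitz on $[1,\beta]$, equation (3) gives
$$
w(s_i)=(1+h\kappa_i)w(s_{i+1})+h\kappa_i\varphi_N(y_i)+O(h^2).
$$
Subtract these recursions and iterate. All products of the factors $1+h\kappa_i$ lie in $[1,e^\beta]$, and $w(s_0)=1$. Therefore
$$
\gamma_0-1\ge-w(\beta)-O(h),
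$$
which is positive for large $N$. ∎

### C.2 Proof of Theorem 4.1

Gadgets compose, by substituting output nodes for ports. Let $\mathcal A$ be the set of $p\in C^1([0,\beta]^r)$ such that
$$
\inf_{\text{gadgets }G}\ \Big\|\frac{G-1}{\eta}-p\Big\|_{C^1}\longrightarrow0\qquad\text{as }\eta\downarrow0.
$$
This set is closed, and it is invariant under multiplication by positive constants. For $p\in\mathcal A$, let $G_\eta$ denote gadgets with $(G_\eta-1)/\eta\to p$.

*Linear operations.* A node with successors $\top$ and $\bot$ can have any value in $(0,\beta)$, so $\mathcal A$ contains the constants. Let $M(u,u')$ be the value of a node with base probabilities $1/2,1/2$. Then $M(1,1)=1$ and $\nabla M(1,1)=(1/2,1/2)$, so $\mathcal A$ is closed under averages. Composing with $g$ multiplies $p$ by $g'(1)<0$. Hence $\mathcal A$ is a closed linear space.

*Attenuation.* Put $\alpha(u)=(u-1)e^{u-1}$. Consider a node with base probability $\eta$ on a gadget $G$ and $1-\eta$ on a node of constant value $1$. Its value is
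$$
1+\frac{\eta e^G(G-1)}{\eta e^G+(1-\eta)e}=1+\eta\,\alpha(G)+O(\eta^2),
$$
with the error measured in $C^1$. Thus $\alpha\circ G\in\mathcal A$ for every gadget $G$, and for every $C^1$ limit of gadgets.

*Amplification.* The analytic map $g\circ g$ fixes $1$ with derivative $\mu>1$. Koenigs' linearization theorem (Milnor, 2006, §8) gives a real analytic $\Pi$ near $0$ such that
$$
\Pi(0)=1,\qquad\Pi'(0)=1,\qquad\Pi(\mu\xi)=g(g(\Pi(\xi))).
$$
Since $g$ preserves $[0,\beta]$, the last identity extends $\Pi$ to an analytic map $\mathbb R\to[0,\beta]$. Let $\Pi^{-1}$ be its local inverse near $1$. For $p\in\mathcal A$ and $\eta=\mu^{-i}$,
$$
g^{\circ2i}\circ G_\eta=\Pi\big(\eta^{-1}\Pi^{-1}(G_\eta)\big)\longrightarrow\Pi\circ p\quad\text{in }C^1. \tag{8}
$$

*Products.* By attenuation and (8), $\mathcal A$ is closed under composition with $a=\alpha\circ\Pi$. The function $a$ is bounded and $a'(0)=1$, so $a''(c)\ne0$ for some $c$. As $s\to0$,
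$$
\frac{a(c+sp)+a(c-sp)-2a(c)}{s^2}\longrightarrow a''(c)p^2\quad\text{in }C^1.
$$
Hence $\mathcal A$ is an algebra.

*Density.* This algebra contains $\xi(u_i)$ for each coordinate, where $\xi(u)=\alpha(M(u,1/2))$. We have $0<M(u,1/2)\le\max(u,1/2)$. So (2) and $\alpha'(m)=me^{m-1}$ give $\xi'>0$ on $[0,\beta]$. Polynomials are dense in $C^1$ on a box, and therefore $\mathcal A=C^1([0,\beta]^r)$.

Choose $\rho\le1/2$ so that $\Pi^{-1}$ is defined on a neighborhood of $[1-\rho,1+\rho]$. For a function $P$ as in the theorem, apply (8) to $p=\Pi^{-1}\circ P$. Finally, a gadget depends continuously in $C^1$ on its base probabilities, so these can be made rational. ∎

### C.3 Proof of Theorem 4.2

Apply Theorem 4.1 to $P(u)=1-\rho\tanh(2(u-1)/\rho)$. This gives a gadget $S$ with $S>0$ and $S'<0$ on $[0,\beta]$. Its unique fixed point $u^*$ is close to $1$ and satisfies $S'(u^*)<-1$.

Form a ring of $m$ copies, in which the output of each copy is the port of the next. Since $S(0)>0$, each output reaches $\top$ within its own copy. Every node thus reaches a terminal. The stationary policies of the ring correspond to the fixed points of $S^{\circ m}$.

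Take $m=2$. The map $S\circ S$ preserves $[0,\beta]$ and has slope greater than one at $u^*$. It therefore has another fixed point on each side of $u^*$. A disjoint union of $k$ such rings, with common terminals, has at least $3^k$ stationary policies. ∎

### C.4 Proof of Theorem 4.3

Take the same ring with $m$ odd. Then $S^{\circ m}$ is decreasing, so the stationary policy is unique. It is the same in every copy.

**The dynamics.** For a node $j$ with successors $k,k'$, put $\theta_j=f_{jk}-f_{jk'}-\log(b_{jk}/b_{jk'})$. By (1), $f_{jk}+f_{jk'}$ is conserved, and
$$
\dot\theta_j=\nu_j(\theta)\,(x_k-x_{k'}-\theta_j),
\qquad\nu_j=2\lambda d_jq_{jk}q_{jk'},\quad x=\beta v^q. \tag{9}
$$
Every box $(-B,B)^V$ with $B>\beta$ is forward invariant, and the $\nu_j$ are bounded away from zero on it. If all success probabilities converge, then (9) forces $\theta$ to converge to the stationary point. It remains to show that this happens only from a null set.

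**An unstable eigenvalue.** Under the stationary policy, the position of a rollout within its copy is a Markov chain whose law does not depend on $m$. By symmetry, $\bar\nu_j=m\nu_j$ depends neither on $m$ nor on the copy.

Write $\hat\theta,\hat x$ for linear perturbations at the stationary point. An eigenvector of the linearization of (9), with eigenvalue $s/m$ and $\operatorname{Re}s>0$, is a nonzero solution of
$$
\hat\theta_j=\frac{\bar\nu_j}{\bar\nu_j+s}(\hat x_k-\hat x_{k'}),
\qquad
\hat x_j=q_{jk}\hat x_k+q_{jk'}\hat x_{k'}+q_{jk}q_{jk'}(x_k-x_{k'})\hat\theta_j, \tag{10}
$$
with $\hat x=0$ at the terminals. The second equation is the linearized equation for the values, and it determines $\hat x$ uniquely from $\hat\theta$.

Backward substitution within one copy gives $\hat x_{\rm out}=\Gamma(s)\hat x_{\rm port}$. Here $\Gamma$ is a real rational function, independent of $m$, with no poles in $\operatorname{Re}s\ge0$.

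At $s=0$, the coefficients in (10) reduce to (2), so $\Gamma(0)=S'(u^*)<-1$. As $s\to+\infty$, $\Gamma(s)$ tends to the probability of reaching the port from the output, which is nonnegative. Hence $\Gamma$ takes the value $-1$ at a positive real number.

By the open mapping theorem, the image of $\{\operatorname{Re}s>0\}$ contains a neighborhood of $-1$. For large odd $m$, it contains $\omega=-e^{i\pi/m}$, which satisfies $\omega^m=1$. Choose $s$ in this half-plane with $\Gamma(s)=\omega$, and set $\hat x=\omega^r$ at the port of copy $r$. This solves (10) around the whole ring. Moreover $\hat\theta\ne0$, since $\hat\theta=0$ would force $\hat x=0$. So the linearization has an eigenvalue with positive real part.

**Conclusion.** We use the following consequence of the center-stable manifold theorem (Lee et al., 2019). Suppose a $C^1$ self-map of an open set has an invertible derivative everywhere, and its derivative at a fixed point has an eigenvalue of modulus greater than one. Then the set of initial points whose orbits converge to that fixed point is null.

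For the flow, apply this to the time-one map of (9). For descent, take a box $(-B,B)^V$ with $B>\beta$ that contains the initializations. For all small step sizes $\eta$, the update preserves the box and has an invertible derivative on it. At the stationary point it has the eigenvalue $1+\eta s/m$, of modulus greater than one. ∎

### C.5 Proof of Theorem 4.4

**Membership.** Finding a point of small residual is in PPAD for self-maps of a cube that are computable in polynomial time and have polynomial Lipschitz constants (Etessami and Yannakakis, 2010).

Apply this to $v\mapsto h(\beta v)$ on $[0,1]^V$, with $h$ as in Appendix B.3 and the exponential replaced by a sufficiently accurate Taylor polynomial. This map is exactly computable on rational inputs. The logarithm of that polynomial is 1-Lipschitz on $[0,\beta]$, so the map is $\beta n$-Lipschitz by (5), which holds for every $\beta$. A point whose residual is a small multiple of $\varepsilon$ gives an $\varepsilon$-stationary policy.

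**Hardness.** We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). Its variables take values in $\{0,1,*\}$. Each gate involves three distinct variables, and each variable is the output of exactly one gate. The task is to satisfy all gates:

- **NOR** has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Normalize a value $x$ as $\zeta=(x-1)/\rho$. Decode it as $0$ if $\zeta\le-1/2$, as $1$ if $\zeta\ge1/2$, and as $*$ otherwise. Choose a $C^1$ function $\chi:\mathbb R\to[-1,1]$ that equals $\operatorname{sign}\zeta$ for $|\zeta|\ge1/4$. In normalized units, use
$$
\tfrac12(1-\chi(\zeta))(1-\chi(\zeta'))-1
$$
for NOR, and use $\chi(\zeta+1/4)$ and $\chi(\zeta-1/4)$ for PURIFY.

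Whenever a gate prescribes a bit, its function equals the corresponding value $\pm1$. In addition, the first PURIFY function is $1$ for $\zeta\ge0$, and the second is $-1$ for $\zeta\le0$. All gates are therefore satisfied if every output is within $1/2$ of its function.

By Theorem 4.1, three fixed rational gadgets approximate these functions within $1/4$ in normalized units. To make them uniform, consider a node with probabilities $a/N$ and $(N-a)/N$. Give it $N$ new, equally likely successors. Of these, $a$ lead only to its first old successor, and the rest lead only to its second. This does not change the function computed.

Use one gadget for each variable, and attach its ports to the output nodes of its input variables. Each gadget is positive when its ports are zero, so its output reaches $\top$ internally. We obtain a valid instance of linear size and bounded out-degree.

Let $q$ be $\varepsilon$-stationary and put $x=\beta v^q$. Since $x_j=\sum_kq_{jk}x_k$, we have $\|x-T(x)\|\le\beta\varepsilon$. The three gadgets have fixed depth, and $T$ is $(1+\beta)$-Lipschitz by (2). Hence each output value is within $C\varepsilon$ of its gadget function evaluated at the port values, where $C$ depends only on $\lambda$. For $\varepsilon\le\rho/(4C)$, the total normalized error is at most $1/2$.

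We may take $\rho$ rational. The vector $x$ is computed from $q$ by a linear solve, and decoding it solves the Pure-Circuit instance. ∎
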